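# A Logarithmic Barrier for Monotone Local-Clock Step Sizes under Link Noise and Unequal Update Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asynchronous projected subgradient algorithm of Srivastava and Nedić, in which agents on an i.i.d. random network exchange estimates over noisy links. Each agent obtains a consensus step size and a subgradient step size by evaluating two common sequences at its own update count. The known convergence theorems for this algorithm cover only networks whose agents have equal update probabilities. For every other network in the model we exhibit a scalar quadratic problem with Gaussian link noise on which the algorithm is slow. If both sequences tend to zero and the consensus step size is positive and nonincreasing, then almost surely the error exceeds $c/\log k$ at infinitely many times $k$, for a constant $c>0$. This order is exact: under the original assumptions on the problem data and quadratic growth of the objective, a nonincreasing schedule attains error $O(1/\log k)$ almost surely. The barrier is caused by monotonicity. Under the same assumptions, a parameter-free schedule that contains pauses attains error at most $k^{-1/6+o(1)}$ almost surely. Without quadratic growth, both schedules still converge almost surely to a common optimal point, whatever the update probabilities.

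## I. INTRODUCTION

Agents that communicate by gossip [2] or broadcast [3] have no common iteration counter, and they update at rates that depend on their position in the network. A standard remedy is to let each agent index its step size by its *local clock*, the number of updates it has made [4]. An agent that updates with probability $p_i$, and uses the step size $1/n$ at its $n$th update, has an expected step of about $1/k$ at time $k$. The rate $p_i$ cancels, and over noiseless links this yields exact distributed optimization on irregular networks [5]–[7].

Noisy links call for a second diminishing step size, placed on the consensus term [8]. Srivastava and Nedić [1] combined the two devices for problems with private constraint sets. They proved almost sure convergence with a consensus step size $\alpha(n)=n^{-\theta_1}$ and a subgradient step size $\gamma(n)=n^{-\theta_2}$, both evaluated at the local clock. Their Theorem 4 assumes that the $p_i$ are equal. Their Theorem 3 has a matrix hypothesis instead, but that hypothesis also forces equal $p_i$ (Section II-C). Unequal update rates are therefore not covered.

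Later work gives polynomial rates for two-step-size methods with a global clock. With unbiased quantization noise and strongly convex objectives, the mean square error is of order nearly $k^{-1/3}$ for averaged iterates in the nonsmooth case [9], and nearly $k^{-1/2}$ in the smooth case [10]. It is also known that unequal influence or unequal update counts reweight the objective. The corrections in [11]–[13] use knowledge of the weights or of the rates.

We ask how far the results of [1] can be extended by choosing other sequences $\alpha$ and $\gamma$. The difficulty can be seen heuristically. An agent's influence on the consensus value is inversely proportional to its consensus step size. Hence the weight of its objective at time $k$ is proportional to $n\gamma(n)/\alpha(n)$ at $n=p_ik$. Equal weights require this ratio to be nearly constant, while the link noise requires $\alpha(n)$ to be of order $n^{-1/2}$ or less. Together these make $\gamma$ summable, which stalls the algorithm. So the ratio must be raised from time to time, and the fast agents always raise it first.

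We prove three results under the assumptions of [1], for step size sequences that tend to zero.

1. If the $p_i$ are not all equal and $\alpha$ is positive and nonincreasing, then on a fixed scalar quadratic problem with Gaussian link noise the error is almost surely not $o(1/\log k)$ (Theorem 1). The sequence $\gamma\ge0$ is otherwise arbitrary, and both sequences may be tuned to the network and the problem.
2. A nonincreasing staircase schedule converges almost surely to an optimal point for arbitrary $p_i$. Under quadratic growth, and with a large enough gain, its error is $O(1/\log k)$ (Theorems 2 and 3).
3. A schedule with pauses also converges for arbitrary $p_i$, and under quadratic growth its error is at most $k^{-1/6+o(1)}$ (Theorems 2 and 3). The squared error thus has the exponent obtained in [9] with a global clock. The schedule uses no information about the network or the problem.

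Pauses help because a paused agent anchors the whole network. While it does so, the other agents can raise the ratio without moving the consensus value.

Piecewise constant step sizes are familiar in stochastic optimization [14], and nonmonotone ones are known to accelerate gradient descent polynomially [15]. Here the gap between the two kinds is exponential. Our upper bounds use a weighted sum of a convex function of the agents' states, a known device in averaging dynamics [16]. We apply it to the squared distance from a ball of varying radius.

Section II describes the model and Section III collects known results. The lower bound is proved in Section IV and the upper bounds in Section V. Section VI concludes, and the Appendix contains the proof of one lemma.

**Notation and Terminology.** We write $\|\cdot\|$ for the Euclidean norm, $x'$ for the transpose, $P_X$ for the projection on $X$, and $\mathbf 1$ for the all-ones vector. We let $(u)_+=\max\{u,0\}$. Global times are denoted by $k$ and $t$, and local clock values by $n$ and $N$. The letter $K$ denotes a positive constant that does not depend on these indices and may change from line to line. In pathwise estimates, $K$ and the constants in $O(\cdot)$ may depend on the sample path.

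## II. NETWORK MODEL, ALGORITHM AND ASSUMPTIONS

### A. Distributed optimization

There are $m\ge2$ agents. They minimize $f=\sum_i f_i$ over $X=\bigcap_i X_i\subset\mathbb R^d$, where $f_i$ and $X_i$ are private to agent $i$. The optimal value is $f^*$ and the optimal set is $X^*$.

Communication at time $k$ is described by a random matrix $W_k$ with zero row sums and off-diagonal entries in $[-\eta,0]$. Agent $i$ *updates* at time $k$ if row $i$ of $W_k$ is nonzero. Let $\chi_{i,k}$ be the indicator of this event, and let $\Gamma_{i,k}=\sum_{t\le k}\chi_{i,t}$ be the local clock.

A *schedule* is a pair of deterministic nonnegative sequences $\alpha(n),\gamma(n)$ that tend to zero. It is common to all agents. Put
$$a_{i,k}=\alpha(\Gamma_{i,k}+1),\qquad g_{i,k}=\gamma(\Gamma_{i,k}+1).$$
Starting from $x_{i,0}\in X_i$, the algorithm of [1] is
$$
\begin{aligned}
v_{i,k+1}&=x_{i,k}-a_{i,k}\Big(\sum_j[W_{k+1}]_{ij}x_{j,k}+\xi_{i,k+1}\Big),\\
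x_{i,k+1}&=P_{X_i}\big[v_{i,k+1}-g_{i,k}\chi_{i,k+1}(\zeta_{i,k+1}+\epsilon_{i,k+1})\big].
\end{aligned}\tag{1}
$$
Here $\xi_{i,k}=\sum_{j\ne i}[W_k]_{ij}\xi_{ij,k}$, where $\xi_{ij,k}$ is the noise on link $(i,j)$. The vector $\zeta_{i,k}$ is a subgradient of $f_i$ at $v_{i,k}$, and $\epsilon_{i,k}$ is the error in evaluating it. We denote the history up to time $k$ by $F_k$.

### B. Assumptions and implications

**Assumption 1.** The matrices $W_k$ are identically distributed, and $W_{k+1}$ is independent of $F_k$. The mean $\bar W=\mathbb E[W_k]$ satisfies $\mathbf 1'\bar W=0$. The links $(i,j)$, $i\neq j$, with $w_{ij}:=-\bar W_{ij}>0$ form a strongly connected graph.

We set $w_{ii}=0$. The update probabilities $p_i=\mathbb E[\chi_{i,k}]$ are positive, and we let $\bar p=\max_ip_i$ and $\underline p=\min_ip_i$.

In [1], $\bar W$ is assumed positive semidefinite with null space spanned by $\mathbf 1$. This implies our conditions on $\bar W$. Indeed, $\mathbf 1$ then minimizes $x'\bar Wx$, which gives $\mathbf 1'\bar W=0$. A balanced graph is a disjoint union of strongly connected components, and the null space condition allows only one component.

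**Assumption 2.** The sets $X_i$ are convex and compact, and $X$ has nonempty interior. Each $f_i$ is convex on $\mathbb R^d$, with subgradients of norm at most $C$.

We let $B$ be the largest diameter of the sets $X_i$.

**Assumption 3.** Given $F_k$ and $W_{k+1}$, each $\xi_{ij,k+1}$ has mean zero and second moment at most $\mu^2$. Given $F_k$, $W_{k+1}$ and $v_{i,k+1}$, the error $\epsilon_{i,k+1}$ has mean zero and second moment at most $\nu^2$.

### C. Unequal update probabilities

Under the broadcast protocol, $p_i$ is proportional to the degree of $i$, so the $p_i$ are unequal on every graph that is not regular. For uniform gossip on a path with three nodes, they are $1/2$, $1$ and $1/2$.

Theorem 3 of [1] assumes that $P\bar W$ is positive semidefinite, where $P=\mathrm{diag}(p_i^{-\theta_1})$. Since $P\bar W\mathbf 1=0$, the argument above gives $\mathbf 1'P\bar W=0$. The left null space of $\bar W$ is spanned by $\mathbf 1$, so this hypothesis forces $p_1=\dots=p_m$.

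## III. PRELIMINARY RESULTS

Define
$$s_k=P_X[x_{1,k}],\qquad \Delta_k=\max_i\|x_{i,k}-s_k\|.$$

**Lemma 1.** *Under Assumptions 1 and 2, there is a deterministic $K$ such that*
$$\Delta_k^2\le K\sum_{i,j}w_{ij}\|x_{i,k}-x_{j,k}\|^2.$$

*Proof.* If $X$ contains a ball of radius $\delta$, then [1, Lemma 7] gives $\|x_{1,k}-s_k\|\le(B/\delta)\sum_j\|x_{1,k}-x_{j,k}\|$. Each pairwise distance is at most the sum of the distances along a path in the graph. ∎

We also use the following classical facts.

**Lemma 2.** *Each of the following holds almost surely.*

*a) Under Assumption 1, $\Gamma_{i,k}=p_ik+O(k^{2/3})$.*

*b) A martingale whose $k$th increment is bounded by a deterministic multiple of $1/\log k$ is $O(\sqrt{k\log\log k}/\log k)$.*

*c) If $M_k$ is a sum of $k$ i.i.d. variables with mean zero, positive variance and finite third absolute moment, then*
$$\liminf_{k\to\infty}\sqrt{(\log\log k)/k}\;\max_{t\le k}|M_t|>0.$$

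Parts a) and b) follow from the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma along $k=2^j$. Part c) is Chung's law of the iterated logarithm [17].

## IV. LOWER BOUND FOR MONOTONE STEP SIZES

Throughout this section, Assumption 1 holds and the $p_i$ are not all equal. We first derive a balance relation for the iterates (Lemma 3). It shows that a small error forces $\sum_n\gamma(n)$ to grow very slowly (Lemma 4). Theorem 1 follows because such step sizes cannot remove the effect of a single noise sample quickly enough.

### A. The problem instance

Call agent $i$ *fast* if $p_i=\bar p$, and let $m_+<m$ be the number of fast agents. Put $c_i=1$ for the fast agents and $c_i=-m_+/(m-m_+)$ for the others, so that $\sum_ic_i=0$. Let $d=1$ and
$$X_i=[-1,1],\qquad f_i(x)=H(x)-c_ix,\tag{2}$$
where $H(x)=x^2/2$ on $[-1,1]$ and $H(x)=|x|-1/2$ elsewhere. Then $f(x)=mx^2/2$ on $X$, and the solution is $x^*=0$.

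Gradients are exact. The link noises are i.i.d. Gaussian with mean zero and any variance $\mu^2>0$, independent of the network and of the initial points. Assumptions 2 and 3 hold.

Fix $q<1$ such that $p_i<q\bar p$ for every agent that is not fast, and set
$$\beta=\log(1/q),\qquad c_0=\frac{q\beta}{2000\,m^2}.$$

The proof allows $\alpha$ to be nonmonotone to a limited extent. Suppose $\alpha(n)>0$ for all $n$. Define $A(1)=0$ and
$$A(n)=\min\{1/\alpha(n),\,n^2\}\quad(n\ge2),\qquad \Lambda(N)=\sum_{n=2}^N|A(n)-A(n-1)|.$$
Then $A(N)\le\Lambda(N)\le N^3$. We assume that, for some nondecreasing function $L\ge1$,
$$\Lambda(N)\le L(N)A(N)\quad\text{for all }N\ge 2,\qquad L(N)=O(N^{2/5}).\tag{3}$$
If $\alpha$ is nonincreasing, then $\Lambda=A$ and (3) holds with $L\equiv1$. Put
$$\phi(k)=\frac1{L(k^{10})\log k},\qquad \bar\phi(N)=\frac{10}{L(N)\log N}.$$
The function $\phi$ is decreasing, and $\phi(n)\le\bar\phi(N)$ whenever $n\ge N^{1/10}$.

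### B. A balance relation

Choose $n_0\ge2$ such that $\alpha(n)\le1/(2m\eta)$ and $\gamma(n)\le1/(4m)$ for $n\ge n_0$. For a fixed $k_0\ge2$, consider the event
$$\mathcal E=\Big\{\min_i\Gamma_{i,k_0}\ge n_0,\ \text{ and }\ \max_i|x_{i,k}|\le c_0\phi(k)\text{ for all }k\ge k_0\Big\}.$$
On $\mathcal E$ and for $k\ge k_0$ we have $|x_{i,k+1}|\le1/2$, so the projection is inactive. Since $|f_i'|\le m$, we also have $|v_{i,k+1}|\le1$. Therefore
$$x_{i,k+1}-c_i=(1-g_{i,k}\chi_{i,k+1})(v_{i,k+1}-c_i).\tag{4}$$

Let $\rho(n)=A(n)\gamma(n)/(1-\gamma(n))$ for $n\ge n_0$, and $\rho(n)=0$ otherwise. Define
$$S(u)=\sum_{n\le u}\rho(n),\qquad Q_k=\sum_ic_iS(\Gamma_{i,k}),\qquad M_k=\sum_{t\le k}\sum_i\xi_{i,t},\qquad N_k=\max_i\Gamma_{i,k}.$$
By Lemma 2-a, for large $k$ the clocks of the fast agents exceed $qN_k$ and the other clocks are below $qN_k$. Hence, almost surely for large $k$,
$$Q_k=\sum_ic_i\big[S(\Gamma_{i,k})-S(qN_k)\big]\ \ge\ S(N_k)-S(qN_k),\tag{5}$$
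because every term of the sum is nonnegative.

**Lemma 3.** *Let $U(N)=mc_0\bar\phi(N)\,[3\Lambda(N)+S(N)]$. Almost surely on $\mathcal E$, for all large $N$,*
$$\max_{k:\,N_k\le N}|Q_k-M_k|\le U(N)+K\frac{\sqrt{N\log\log N}}{\log N}.\tag{6}$$

*Proof.* Let $y_i(n)$ be the estimate of agent $i$ after its $n$th update. If that update occurs at time $t$, put $u_i(n)=[W_t\mathbf x_{t-1}]_i+\xi_{i,t}$, where $\mathbf x_t=(x_{1,t},\dots,x_{m,t})'$. For $t>k_0$, relation (4) reads
$$y_i(n)-y_i(n-1)=-\alpha(n)u_i(n)-\frac{\gamma(n)}{1-\gamma(n)}\,(y_i(n)-c_i).$$
Multiply by $A(n)$, and sum over all $i$ and over $\Gamma_{i,k_0}<n\le\Gamma_{i,k}$. This gives
$$
\begin{aligned}
Q_k-M_k={}&Q_{k_0}-M_{k_0}+\sum_{i,n}A(n)[y_i(n)-y_i(n-1)]+\sum_{i,n}\rho(n)y_i(n)\\
&+\sum_{t=k_0+1}^k\mathbf 1'W_t\mathbf x_{t-1}-\sum_{i,n}[1-A(n)\alpha(n)]u_i(n).
\end{aligned}\tag{7}
$$
We bound the four sums for $k\ge k_0$ with $N_k\le N$. The times $k<k_0$ only affect the constant $K$.

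In the first two sums, the terms with $n\le\lceil N^{1/10}\rceil$ contribute $O(N^{3/10})$, because $\rho(n)\le A(n)\le n^2$. Each value $y_i(n)$ in (7) is held by agent $i$ at some time not earlier than $\max\{n,k_0\}$, so $|y_i(n)|\le c_0\phi(n)$. All values in the remaining terms are therefore at most $c_0\bar\phi(N)$ in absolute value. Summation by parts and $A\le\Lambda$ bound the rest of the first sum by $2mc_0\bar\phi(N)\Lambda(N)$. The rest of the second sum is bounded by $mc_0\bar\phi(N)S(N)$.

On $\mathcal E$, the third sum is unchanged if its $t$th term is multiplied by the indicator of $\{\max_i|x_{i,t-1}|\le1/\log(t-1)\}$. Since $\mathbf 1'\bar W=0$, the modified sum is a martingale to which Lemma 2-b applies. Also, $N_k\le N$ implies $k\le KN$. So the third sum is $O(\sqrt{N\log\log N}/\log N)$.

In the fourth sum, the coefficient $1-A(n)\alpha(n)$ lies in $[0,1]$. It is nonzero only if $A(n)=n^2$, and then $n\le\sqrt{\Lambda(N)}$. By the strong law of large numbers, $\sum_{n\le n'}|u_i(n)|\le Kn'$ for all $n'$. Thus the fourth sum is bounded by
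$$K\sqrt{\Lambda(N)}\le mc_0\bar\phi(N)\Lambda(N)+K/\bar\phi(N).$$
By (3), $1/\bar\phi(N)=O(N^{2/5}\log N)$. Adding the four bounds gives (6). ∎

**Lemma 4.** *If $\mathbb P(\mathcal E)>0$, then for all large $k$,*
$$\sum_{n\le k}\gamma(n)\le K+\frac{1}{4m}\log\log k.$$

*Proof.* We first separate $Q_k$ from $M_k$. By Lévy's zero–one law, there is $k_1\ge k_0$ such that $\mathbb P(\mathcal E\mid F_{k_1})>1/2$ with positive probability. Run the algorithm a second time, with the same initial points and network, but with every link noise after time $k_1$ reversed in sign. Let $\mathcal E'$ be the event $\mathcal E$ for the second run. The two runs have the same conditional law given $F_{k_1}$, so $\mathbb P(\mathcal E\cap\mathcal E')>0$.

The second run has the same $Q_k$, and its noise sum is $2M_{k_1}-M_k$ for $k\ge k_1$. Apply Lemma 3 to both runs. Since $\max\{|Q-M|,|Q+M|\}=|Q|+|M|$, we obtain on $\mathcal E\cap\mathcal E'$
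$$\max_{k:\,N_k\le N}\big(|Q_k|+|M_k|\big)\le U(N)+K\frac{\sqrt{N\log\log N}}{\log N}.\tag{8}$$
The claim of the lemma is deterministic. We may therefore fix one sample path on which (5), (8) and Lemma 2-c hold.

Since $N_k\le k$, Lemma 2-c shows that the left side of (8) is at least $K^{-1}\sqrt{N/\log\log N}$ for large $N$. The last term of (8) is of smaller order. Hence $U(N)\to\infty$, and the right side of (8) is at most $2U(N)$ for large $N$.

The sequence $N_k$ takes every positive integer value. By (5), there is $n_1$ such that, for all large $N$,
$$S(n)-S(qn)\le2U(N)\qquad\text{whenever }n_1\le n\le N.\tag{9}$$
Apply (9) along the iterates of $n\mapsto\lfloor qn\rfloor$, starting from $N$. For large $N$ this gives
$$S(N)\le S(n_1)+2U(N)\Big(1+\frac{\log N}{\beta}\Big)\le\frac{3U(N)\log N}{\beta}.$$
It follows that $mc_0\bar\phi(N)S(N)\le(30mc_0/\beta)\,U(N)\le U(N)/2$. By the definition of $U$, we get $U(N)\le6mc_0\bar\phi(N)\Lambda(N)$. Thus (9) yields
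$$S(N)-S(qN)\le\frac{120\,mc_0\,\Lambda(N)}{L(N)\log N}\qquad\text{for all large }N.\tag{10}$$

We now convert (10) into a bound on $\gamma$. Consider the finite sets
$$I_l=\{n\ge2:\ q^{-l}\le n\Lambda(n)<q^{-l-1}\}.$$
Let $l$ be large and $I_l$ nonempty, and put $N=\max I_l$. Every $n\in I_l$ satisfies $n\Lambda(n)>qN\Lambda(N)$. Hence $n>qN$ and $\Lambda(n)>q\Lambda(N)$, and (3) gives $A(n)>q\Lambda(N)/L(N)$. Also $N^4\ge N\Lambda(N)\ge q^{-l}$, so $\log N\ge\beta l/4$. Using $\gamma(n)\le\rho(n)/A(n)$ and (10), we find
$$\sum_{n\in I_l}\gamma(n)\le\frac{120\,mc_0}{q\log N}\le\frac{480\,mc_0}{q\beta\,l}\le\frac1{4ml}.$$
The integers $2\le n\le k$ lie in sets $I_l$ with $l\le4(\log k)/\beta$. Summing over $l$ proves the lemma. ∎

### C. Almost sure lower bound

**Theorem 1.** *Let Assumption 1 hold, and suppose that the $p_i$ are not all equal. Apply algorithm (1) to problem (2), with the Gaussian link noise of Section IV-A, from any initial points. Then for every schedule whose consensus step size $\alpha$ is positive and nonincreasing,*
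$$\limsup_{k\to\infty}\ (\log k)\max_i|x_{i,k}-x^*|\ \ge\ c_0\qquad\text{almost surely.}$$
*More generally, if $\alpha$ is positive and satisfies (3), the same holds with $L(k^{10})\log k$ in place of $\log k$.*

*Proof.* If the conclusion fails, then $\mathbb P(\mathcal E)>0$ for some $k_0$, and the bound of Lemma 4 holds. We show that this bound implies $\mathbb P(\mathcal E)=0$.

Condition on the initial points and on the whole network sequence. Almost surely, every link with $w_{ij}>0$ is used infinitely often. Choose a time $t>k_0$ and a link $(i,j)$ with $[W_t]_{ij}<0$, and fix all link noises except $\xi_{ij,t}$.

Suppose that two different values of $\xi_{ij,t}$ both lead to $\mathcal E$. Let $\boldsymbol\delta_k\in\mathbb R^m$ be the difference of the two runs. By (4), we can order the runs so that $\boldsymbol\delta_t$ is a positive multiple of the $i$th unit vector. For $k\ge t$,
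$$\boldsymbol\delta_{k+1}=\mathrm{diag}(1-g_{l,k}\chi_{l,k+1})\,\big[I-\mathrm{diag}(a_{l,k})W_{k+1}\big]\,\boldsymbol\delta_k.$$
The matrix in brackets is stochastic. It has a positive diagonal and a positive entry at every link in use. By strong connectivity, all coordinates of $\boldsymbol\delta_k$ are eventually positive. From then on, each step multiplies the smallest coordinate by at least $\prod_l(1-g_{l,k}\chi_{l,k+1})$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, Lemma 4 gives
$$\min_l[\boldsymbol\delta_k]_l\ \ge\ K^{-1}\exp\Big(-2m\sum_{n\le k}\gamma(n)\Big)\ \ge\ K^{-1}(\log k)^{-1/2}.$$
This is impossible, because both runs stay within $c_0/\log k$ of zero.

So at most one value of $\xi_{ij,t}$ leads to $\mathcal E$. The Gaussian law has no atoms, and Fubini's theorem gives $\mathbb P(\mathcal E)=0$. ∎

The constant $c_0$ does not depend on $\mu$, so arbitrarily weak link noise produces the barrier. The general statement shows that mild oscillation of $\alpha$ does not help: if (3) holds with $L(N)=N^{o(1)}$, no polynomial almost sure rate is possible.

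Relation (7) also shows that the power laws of [1], with $\theta_1,\theta_2\in(1/2,1]$, converge to $x^*$ with probability zero on this problem. In that case $A(n)=n^{\theta_1}$, the fourth sum in (7) vanishes, and $S(N)$ is asymptotic to a positive multiple of $N^{1+\theta_1-\theta_2}\ge N^{\theta_1}$. If all estimates tend to zero, then (7) holds for some $k_0$, and its first two sums are $o(S(N_k))$. The third sum and $M_k$ are almost surely $o(k^{\theta_1})$. Hence $Q_k=o(S(N_k))$, which contradicts (5).

## V. SCHEDULES FOR UNEQUAL UPDATE PROBABILITIES

We now give two schedules, neither of which depends on the $p_i$.

The *staircase schedule* has a gain $b>0$. For $n\ge3$, let $j$ be the integer with $1.1^j\le\log n<1.1^{j+1}$, and set
$$\alpha(n)=\exp\!\big(-\tfrac23\cdot1.1^{\,j}\big),\qquad\gamma(n)=\frac b{n\log n}.\tag{11}$$
The first two terms of each sequence equal the third. Both sequences are positive and nonincreasing.

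The *pausing schedule* has no parameters. With $j=\lfloor\sqrt{\log n}\rfloor$, set
$$(\alpha(n),\gamma(n))=\begin{cases}\big(e^{-2j^2/3},\ j/n\big)&\text{if }\log n<j^2+j,\\ (0,0)&\text{otherwise.}\end{cases}\tag{12}$$
We call agent $i$ *paused* at time $k$ if $a_{i,k}=0$. A paused agent keeps its estimate fixed, but it still transmits the estimate and advances its clock.

### A. Preliminary results

For $\vartheta\in(0,1/9)$, call a schedule *$\vartheta$-regular* if the following conditions hold.

1. $\gamma(n)=0$ whenever $\alpha(n)=0$.
2. For large $n$, $\gamma(n)\le(\log n)/n$, and either $\alpha(n)=0$ or $n^{-2/3}\le\alpha(n)\le n^{-2/3+\vartheta}$.
3. $\alpha$ changes value $O(\log N)$ times on $[1,N]$.

Schedule (11) is $\frac2{33}$-regular, and schedule (12) is $\vartheta$-regular for every $\vartheta$.

Suppose that at least one agent is not paused at time $k$. Define
$$h_k=\Big(\sum_{i:\,a_{i,k}>0}1/a_{i,k}\Big)^{-1}.$$
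Let $\pi_{i,k}=h_k/a_{i,k}$ if $i$ is not paused and $\pi_{i,k}=0$ otherwise, so that $\sum_i\pi_{i,k}=1$. If no agent is paused, put
$$\lambda_k=\min_i\pi_{i,k}p_ig_{i,k},\qquad\iota_k=\sum_i(\pi_{i,k}p_ig_{i,k}-\lambda_k).$$
If some agent is paused, put $\lambda_k=\iota_k=0$. Thus $\lambda_k$ is the effective step size on $f$, and $\iota_k$ measures the imbalance among the weights of the $f_i$.

Fix $z\in X^*$ and let $R_k=R_k(z)=\max_i\|x_{i,k}-z\|$, which is at most $B$. Let $\omega_k$ be any adapted process such that, for a deterministic $K_0$,
$$0\le\omega_k\le K_0,\qquad\omega_kR_k^2\le f(s_k)-f^*+K_0\Delta_k.\tag{13}$$
The next lemma compares the agents with a ball around $z$ whose radius changes by $-\lambda_k\omega_kr+C\iota_k$ in one step. Its proof is in the Appendix.

**Lemma 5.** *Let Assumptions 1–3, condition 1 and (13) hold. Put $\bar a=\max_ia_{i,k}$ and $\bar g=\max_ig_{i,k}$, and suppose that $0<\bar a\le1$ and $K_0\bar g\le1$. Let $r\in[0,R_k]$ be $F_k$-measurable, with $\|x_{i,k}-z\|\le r$ for every paused agent $i$. Let $r^+=(1-\lambda_k\omega_k)r+C\iota_k$. Then, with a deterministic $K$,*
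$$\mathbb E\Big[\sum_i\pi_{i,k}\big(\|x_{i,k+1}-z\|-r^+\big)_+^2\,\Big|\,F_k\Big]\le\sum_i\pi_{i,k}\big(\|x_{i,k}-z\|-r\big)_+^2+K\Big(\bar a^2+\frac{\bar g^2}{h_k}\Big).$$

The sum on the right vanishes when $r=R_k$, whatever the weights are. We can therefore restart the comparison each time the weights change.

**Lemma 6.** *Let Assumptions 1–3 and (13) hold, let the schedule be $\vartheta$-regular, and let $0<\kappa<\frac16-\frac32\vartheta$. Then almost surely, for all large $t$ and all $k\ge t$,*
$$R_k\le R_t\exp\Big(-\sum_{l=t}^{k-1}\lambda_l\omega_l\Big)+C\sum_{l\ge t}\iota_l+t^{-\kappa}.\tag{14}$$

*Proof.* Let $\tau_0<\tau_1<\cdots$ list the times $k\ge1$ at which either $k$ is a power of two or $a_{i,k}\ne a_{i,k-1}$ for some $i$. These are stopping times, and $\tau_{j+1}\le2\tau_j$. By condition 3 and $\Gamma_{i,k}\le k$, at most $K\log(2k)$ of them lie in $[1,k]$, with $K$ deterministic. In particular $\tau_j\ge e^{j/K}/2$.

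Fix $j$, and write $\tau=\tau_j$ and $\tau'=\tau_{j+1}$. We work on the event $\{\min_i\Gamma_{i,\tau}\ge\underline p\tau/2\}\in F_\tau$. By Lemma 2-a, almost surely this event occurs for all large $j$. For $\tau\le k<\tau'$, the step sizes are evaluated at indices in $[\underline p\tau/2,\,2\tau]$, and the vector $(a_{i,k})_i$ is constant. Define
$$r_\tau=R_\tau,\qquad r_{k+1}=\min\{R_{k+1},\ (1-\lambda_k\omega_k)r_k+C\iota_k\}.$$
If all agents are paused, then $r_k=R_k$ throughout. Otherwise, for large $j$, condition 2 gives
$$\bar a\le K\tau^{-2/3+\vartheta},\qquad h_k\ge K^{-1}\tau^{-2/3},\qquad\bar g\le K(\log\tau)/\tau.$$

Put $\Phi_k=\sum_i\pi_{i,\tau}(\|x_{i,k}-z\|-r_k)_+^2$, so that $\Phi_\tau=0$. If some agent is paused, it does not move and $r_k=\min_{\tau\le l\le k}R_l$, so it stays within distance $r_k$ of $z$. Taking the minimum with $R_{k+1}$ in the definition of $r_{k+1}$ does not alter $\Phi_{k+1}$. Hence Lemma 5 gives
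$$\mathbb E[\Phi_{k+1}\mid F_k]\le\Phi_k+K\tau^{-4/3+2\vartheta}\qquad(\tau\le k<\tau').$$
Thus $\Phi_k+K\tau^{-4/3+2\vartheta}(2\tau-k)$, stopped at $\tau'$, is a nonnegative supermartingale. Moreover,
$$(R_k-r_k)^2\le(\bar a/h_\tau)\Phi_k\le K\tau^{\vartheta}\Phi_k.$$
Take $\kappa'\in(\kappa,\frac16-\frac32\vartheta)$. The maximal inequality for nonnegative supermartingales yields
$$\mathbb P\Big(\max_{\tau\le k\le\tau'}(R_k-r_k)>\tau^{-\kappa'}\,\Big|\,F_\tau\Big)\le K\tau^{2\kappa'-1/3+3\vartheta}.$$
The exponent is negative, so these bounds are summable in $j$.

By the Borel–Cantelli lemma, $r_k\le R_k\le r_k+\tau_j^{-\kappa'}$ on $[\tau_j,\tau_{j+1}]$ for all large $j$. For $\tau_j\le t\le k\le\tau_{j+1}$, the recursion for $r_k$ then gives
$$R_k\le R_t\exp\Big(-\sum_{l=t}^{k-1}\lambda_l\omega_l\Big)+C\sum_{l=t}^{k-1}\iota_l+\tau_j^{-\kappa'}.$$
We chain these inequalities over consecutive periods. The accumulated error is at most
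$$\sum_{j:\,\tau_j\ge t/2}\tau_j^{-\kappa'}=O(t^{-\kappa'}\log t),$$
which is below $t^{-\kappa}$ for large $t$. ∎

It remains to estimate $\lambda_k$ and $\iota_k$.

**Lemma 7.** *Under Assumption 1, the following hold almost surely.*

*a) For schedule (11),*
$$\sum_{l\ge t}\iota_l=O(1/\log t),\qquad\liminf_{t\to\infty}\sum_{t\le l<t^2}\lambda_l\ge\frac bm\log2.$$

*b) For schedule (12) and every $\delta\in(0,1)$,*
$$\sum_{l\ge t}\iota_l=O(t^{-1/4}),\qquad\lim_{k\to\infty}\frac1{\log k}\sum_{k^{1-\delta}\le l<k}\lambda_l=\infty.$$

*Proof.* By Lemma 2-a, the indices $\Gamma_{i,k}+1$ equal $p_ik(1+O(k^{-1/3}))$. For large $k$ they lie in $[\underline pk/2,\,2k]$.

a) Call $k$ exceptional if it lies in a window $[T_j/2,\ 2T_j/\underline p]$, where $T_j=\exp(1.1^j)$. At every other large time, all agents have the same consensus step size. Then $\pi_{i,k}=1/m$ and
$$\pi_{i,k}p_ig_{i,k}=\frac b{mk\log k}\Big(1+O\Big(\frac1{\log k}\Big)\Big).$$
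This gives $\iota_k=O(1/(k\log^2k))$ and $\lambda_k\sim b/(mk\log k)$.

At exceptional times, $\iota_k\le\max_ig_{i,k}=O(1/(k\log k))$. The sum of $1/(k\log k)$ over the $j$th window is $O(1.1^{-j})$, so its sum over all exceptional $k\ge t$ is $O(1/\log t)$. Both claims follow.

b) The $j$th pause covers a range of indices whose endpoints have ratio $e^{j+1}$, whereas the ratio of any two agents' indices stays bounded. So for large $k$, if no agent is paused, all agents use the same $j$. In that case
$$\pi_{i,k}p_ig_{i,k}=\frac j{mk}\big(1+O(k^{-1/3})\big).$$
Hence $\iota_k=O(k^{-4/3}\sqrt{\log k})$ at all large times, which proves the first claim.

For large $j$, no agent is paused at the times $l$ with $j^2+\log(2/\underline p)\le\log l\le j^2+j-1$. These times contribute at least $j^2/(2m)$ to $\sum_l\lambda_l$. The number of $j$ with $[j^2,j^2+j]\subset[(1-\delta)\log k,\ \log k]$ tends to infinity with $k$, and each contributes at least $(1-\delta)(\log k)/(2m)$. This proves the second claim. ∎

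### B. Almost sure convergence

**Theorem 2.** *Let Assumptions 1–3 hold, with arbitrary update probabilities. Under schedule (11) with any $b>0$, and under schedule (12), the iterates $x_{i,k}$ of algorithm (1) converge almost surely to a common random point of $X^*$.*

*Proof.* By Lemma 7, $\sum_k\iota_k<\infty$ and $\sum_k\lambda_k=\infty$. The process
$$\omega_k=(f(s_k)-f^*+\Delta_k)/B^2$$
satisfies (13) for every $z\in X^*$. Apply Lemma 6 to all $z$ in a countable dense subset of $X^*$. For these $z$, relation (14) gives $\limsup_kR_k(z)\le\liminf_tR_t(z)$. Since $R_k(z)$ is 1-Lipschitz in $z$, almost surely it converges for every $z\in X^*$.

If $\sum_k\lambda_k\omega_k=\infty$, then (14) gives $R_k(z)\to0$ for $z$ in the dense subset, and we are done. Otherwise $\liminf_k\omega_k=0$. By compactness, along a subsequence $\Delta_k\to0$ and $s_k$ tends to some $z^*\in X^*$. Then $R_k(z^*)$ tends to zero along that subsequence, and hence along the whole sequence. ∎

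### C. Convergence rates

We now assume *quadratic growth*: for some $\sigma>0$ and $x^*\in X^*$,
$$f(x)-f^*\ge\sigma\|x-x^*\|^2\qquad\text{for all }x\in X.\tag{15}$$
This holds whenever $f$ is strongly convex on $X$. Problem (2) satisfies it with $\sigma=m/2$.

**Theorem 3.** *Let Assumptions 1–3 and (15) hold, with arbitrary update probabilities. Then the iterates of algorithm (1) satisfy the following almost surely.*

*a) Under schedule (11) with $b>m/\sigma$, $\ \max_i\|x_{i,k}-x^*\|=O(1/\log k)$.*

*b) Under schedule (12), $\ \max_i\|x_{i,k}-x^*\|=O(k^{-\kappa})$ for every $\kappa<1/6$.*

*Proof.* Take $z=x^*$. Since $R_k\le\|s_k-x^*\|+\Delta_k$ and both terms are at most $B$,
$$\sigma R_k^2\le f(s_k)-f^*+3\sigma B\Delta_k.$$
So (13) holds with $\omega_k\equiv\sigma$.

a) Let $t_j=2^{2^j}$, and choose $\theta\in(2^{-\sigma b/m},1/2)$. Lemmas 6 and 7-a give
$$R_{t_{j+1}}\le\theta R_{t_j}+K2^{-j}$$
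for large $j$, and hence $R_{t_j}=O(2^{-j})$. For $t_j\le k\le t_{j+1}$, relation (14) gives $R_k\le R_{t_j}+K2^{-j}=O(1/\log k)$.

b) Let $0<\kappa<\kappa'<1/6$, and define $\delta$ by $(1-\delta)\kappa'=\kappa$. Lemma 6 applies with exponent $\kappa'$, because $\vartheta$ can be taken arbitrarily small. Use (14) with $t=\lceil k^{1-\delta}\rceil$. By Lemma 7-b, for large $k$,
$$R_k\le Bk^{-1}+Kt^{-1/4}+t^{-\kappa'}=O(k^{-\kappa}).\qquad∎$$

By Theorems 1 and 3-a, when the $p_i$ are unequal, the best almost sure rate on problem (2) among schedules with positive nonincreasing $\alpha$ is exactly of order $1/\log k$. Theorem 3-b gives a polynomial rate on the same problem and network.

The hypothesis of unequal $p_i$ in Theorem 1 cannot be removed. Suppose that $p_i=p$ for all $i$, and use the first line of (12) for every $n$, so that $\alpha$ is positive and nonincreasing. The agents then use different values of $j$ only at times with $|pk-e^{j^2}|=O(k^{2/3})$ for some $j$. The $j$th such window adds $O(je^{-j^2/3})$ to $\sum_k\iota_k$. Hence Lemma 7-b and the rate of Theorem 3-b remain valid.

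## VI. CONCLUSION

The almost sure convergence results of [1] extend to unequal update probabilities once the step size sequences are changed. With a positive nonincreasing consensus step size, however, the best almost sure rate that can be guaranteed under quadratic growth is of order $1/\log k$. Pauses restore a polynomial rate without a global clock, additional messages, or knowledge of the network.

The lower bound concerns the iterates of (1) under a common deterministic schedule, and it asserts a large error at infinitely many times. It does not apply to agents that know their rates, exchange counters, or post-process their iterates. We do not claim that the exponent $1/6$ in Theorem 3-b is optimal.

## APPENDIX

*Proof of Lemma 5.* We drop the index $k$. Put
$$u_i=\|x_i-z\|,\qquad\ell_i=(u_i-r)_+,\qquad\psi_i=\ell_i/u_i,\qquad\varrho=r^+-r,$$
with $\psi_i=0$ when $\ell_i=0$. Then $0\le\psi_i\le1$, $r^+\ge0$ and $|\varrho|\le K\bar g$.

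For every vector $y$,
$$\big(\|x_i+y-z\|-r^+\big)_+^2\le\ell_i^2+2\psi_i(x_i-z)'y-2\ell_i\varrho+2\|y\|^2+2\varrho^2.\tag{16}$$
If $\ell_i=0$, the left side is at most $(\|y\|+|\varrho|)^2$. If $\ell_i>0$, let $e=(x_i-z)/u_i$. The left side is the squared distance from $x_i+y$ to the ball of radius $r^+$ around $z$. That ball contains $z+r^+e$, so the left side is at most $\|\ell_ie+(y-\varrho e)\|^2$. Expanding this square gives (16).

Since $z\in X_i$, the projection on $X_i$ does not increase the distance to $z$. We apply (16) to the displacement $y_i$ of agent $i$ before the projection. By convexity and the subgradient bound,
$$\zeta_i'(x_i-z)\ge f_i(x_i)-f_i(z)-2C\|v_i-x_i\|.$$
Assumptions 1–3 then give $\mathbb E[\|y_i\|^2\mid F_k]\le K(\bar a^2+\bar g^2)$ and
$$\mathbb E[(x_i-z)'y_i\mid F_k]\le-a_i\sum_jw_{ij}(x_i-z)'(x_i-x_j)-p_ig_i[f_i(x_i)-f_i(z)]+K\bar a\bar g.$$

Multiply (16) by $\pi_i$ and sum over $i$. We have $\pi_ia_i\psi_i=h\psi_i$ for all $i$, because paused agents have $\psi_i=0$. We also have $\sum_{i,j}w_{ij}(\ell_j^2-\ell_i^2)=0$, because $\mathbf 1'\bar W=0$. So the conditional expectation in the lemma is at most
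$$\sum_i\pi_i\ell_i^2-hD+2J+K(\bar a^2+\bar g^2),\tag{17}$$
where
$$D=\sum_{i,j}w_{ij}D_{ij},\qquad D_{ij}=\ell_j^2-\ell_i^2+2\psi_i(x_i-z)'(x_i-x_j),$$
$$J=-\sum_i\pi_ip_ig_i\psi_i[f_i(x_i)-f_i(z)]-\varrho\sum_i\pi_i\ell_i.$$
It suffices to prove that $D\ge0$ and $J\le K\bar g\sqrt D$. Indeed, these give $-hD+2J\le K\bar g^2/h$, and $h\le\bar a\le1$, so (17) yields the lemma.

We first bound $D$ from below. We have
$$2(x_i-z)'(x_i-x_j)=2u_i(u_i-u_j)+\|x_i-x_j\|^2-(u_i-u_j)^2$$
and $\ell_i(u_i-u_j)\ge\ell_i(\ell_i-\ell_j)$. Therefore
$$D_{ij}\ge(\ell_i-\ell_j)^2+\psi_i\big[\|x_i-x_j\|^2-(u_i-u_j)^2\big],\tag{18}$$
and both terms on the right are nonnegative. Let $\ell=\max_i\ell_i=R-r$ and $\Omega=\ell-\min_i\ell_i$. By (18) and connectivity, $\Omega\le K\sqrt D$.

*Case 1: $\ell\le2\Omega$.* This includes every situation in which an agent is paused. Since $\psi_i|f_i(x_i)-f_i(z)|\le C\ell_i$, we have $J\le K\bar g\ell\le K\bar g\sqrt D$.

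*Case 2: $\ell>2\Omega$.* Now $\ell_i>\ell/2>0$ for all $i$, so no agent is paused. Put $\psi=\ell/R=1-r/R$. Then
$$\psi/2\le\psi_i\le\psi\le1,\qquad(\psi-\psi_i)u_i\le\ell-\ell_i\le\Omega.$$
In this case $u_i-u_j=\ell_i-\ell_j$, so (18) gives $D_{ij}\ge\psi_i\|x_i-x_j\|^2$. By Lemma 1,
$$\psi\Delta\le\sqrt\psi\,\Delta\le K\sqrt D.$$
Next, the Lipschitz property of $f_i$ gives
$$\psi_i[f_i(x_i)-f_i(z)]\ge\psi[f_i(s)-f_i(z)]-C\Omega-C\psi\Delta.$$
We have $\|s-z\|\le\|x_1-z\|\le R$ and $\psi R^2=\ell R\ge\ell r$. Using these facts and (13), we obtain
$$\sum_i\pi_ip_ig_i\psi[f_i(s)-f_i(z)]\ge\lambda\psi[f(s)-f^*]-C\iota\ell\ge\lambda\omega r\ell-C\iota\ell-K_0\lambda\psi\Delta=-\varrho\ell-K_0\lambda\psi\Delta.$$
Consequently,
$$J\le\varrho\Big(\ell-\sum_i\pi_i\ell_i\Big)+K\bar g(\Omega+\psi\Delta)\le K\bar g(\Omega+\psi\Delta)\le K\bar g\sqrt D.\qquad∎$$

## REFERENCES

[1] K. Srivastava and A. Nedić, "Distributed asynchronous constrained stochastic optimization," *IEEE Journal of Selected Topics in Signal Processing*, vol. 5, no. 4, pp. 772–790, 2011.

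[2] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Transactions on Information Theory*, vol. 52, no. 6, pp. 2508–2530, 2006.

[3] T. Aysal, M. Yildiz, A. Sarwate, and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Transactions on Signal Processing*, vol. 57, no. 7, pp. 2748–2761, 2009.

[4] V. S. Borkar, "Asynchronous stochastic approximations," *SIAM Journal on Control and Optimization*, vol. 36, no. 3, pp. 840–851, 1998.

[5] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Asynchronous gossip algorithms for stochastic optimization," in *Proceedings of the 48th IEEE Conference on Decision and Control*, 2009.

[6] A. Nedić, "Asynchronous broadcast-based convex optimization over a network," *IEEE Transactions on Automatic Control*, vol. 56, no. 6, pp. 1337–1351, 2011.

[7] S. Lee and A. Nedić, "Asynchronous gossip-based random projection algorithms over networks," arXiv:1304.1757, 2013.

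[8] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Transactions on Signal Processing*, vol. 57, no. 1, pp. 355–369, 2009.

[9] T. T. Doan, S. T. Maguluri, and J. Romberg, "Distributed stochastic approximation for solving network optimization problems under random quantization," arXiv:1810.11568, 2018.

[10] A. Reisizadeh, A. Mokhtari, H. Hassani, and R. Pedarsani, "An exact quantized decentralized gradient descent algorithm," *IEEE Transactions on Signal Processing*, vol. 67, no. 19, pp. 4934–4947, 2019.

[11] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956, 2014.

[12] M. Assran and M. Rabbat, "Asynchronous gradient-push," arXiv:1803.08950, 2018.

[13] I. Colin, A. Bellet, S. Clémençon, and J. Salmon, "On gossip algorithms for machine learning with pairwise objectives," arXiv:2603.24128, 2026.

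[14] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," in *Advances in Neural Information Processing Systems*, 2019.

[15] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *Journal of the ACM*, vol. 72, no. 2, 2025.

[16] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Transactions on Automatic Control*, vol. 59, no. 2, pp. 437–448, 2014.

[17] K. L. Chung, "On the maximum partial sums of sequences of independent random variables," *Transactions of the American Mathematical Society*, vol. 64, pp. 205–233, 1948.
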